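# Walks Without Local Storage: Superpolynomial Convergence of a One-Vector Token for Strongly Convex Problems With Continuous Hessians

Claude

*Autonomous unpublished manuscript*

***Abstract*—Walk proximal gradient (WPG) converges linearly while sending one vector per hop, but it stores a vector at every agent. We ask how fast the token can converge if no vector is stored and agents only apply gradient steps, proximal steps, and rescalings, with scalars fixed in advance. We assume Lipschitz local gradients and a strongly convex average. If the Hessians have a known modulus of continuity near the minimizer, then $\epsilon^{-o(1)}$ passes give accuracy $\epsilon$. For Hölder Hessians, $\exp(O((\ln\ln(1/\epsilon))^2))$ passes suffice. These bounds do not depend on the dimension or the number of agents. They hold in exact arithmetic, for schedules that depend on $\epsilon$ and may contain very large scalars. With no assumption on the Hessians, a second method uses small signed extragradient steps to reach error $O(T^{-2})$ in $T$ activations, with a constant depending on the number of agents. The classical rate is $O(T^{-1})$.**

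***Index Terms*—Consensus optimization, energy efficiency, incremental methods, stateless agents, token algorithms.**

## I. Introduction

Let agents $1,\dots,n$, with $n\ge2$, be the vertices of a connected undirected graph. Agent $j$ has access to a function $f_j$, and the common goal is to find

$$x^*=\arg\min_{x\in\mathbb R^p} f(x),\qquad f:=\frac1n\sum_{j=1}^n f_j. \tag{1}$$

### A. Motivation and Background

Mao, Gu, and Yin [1] solve (1) by passing a token through the graph, and they charge energy for each gradient and each hop. Their method, WPG, combines the advantages of two older ones. Like the incremental gradient method (IG) [2], [3], it sends a single vector. Like the incremental aggregated gradient method [4], which sends two, it converges linearly.

In exchange, every agent keeps a vector $z_j$ between visits. It is suggested in [1, Sec. IV-C] that this $O(np)$ storage leaves little room for improvement. We examine what the storage is worth:

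*How fast can a one-vector token converge if the variables $z_j$ are removed?*

The one-vector limit matters because a second vector could accumulate $\nabla f$. Some limit on local operations is also needed, since agents could otherwise interleave the digits of two vectors. As in WPG, we allow only scalar coefficients chosen in advance.

The difficulty is that an agent cannot write its gradient into the token without moving the point at which the next agent evaluates. IG controls the resulting bias with diminishing steps and needs $O(1/\epsilon)$ passes.

### B. Contributions

Throughout, the local gradients are Lipschitz and $f$ is strongly convex.

1. If the Hessians have a known modulus of continuity near $x^*$, a stateless walk beats every polynomial rate. For Hölder Hessians, the number of passes is quasi-polynomial in $\ln(1/\epsilon)$ (Theorem 1). The energy is linear in $n$. The method recomputes what it cannot store, and it relies on exact arithmetic.
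2. Without second derivatives, and hence under the assumptions of [1], a stateless walk attains error $O(T^{-2})$ in $T$ activations for fixed $n$ (Theorem 2).

We do not settle whether linear convergence is possible without storage.

### C. Organization

Section II reviews earlier work and Section III fixes the model. Section IV presents two algorithms, which Section V analyzes. Section VI compares energy bounds, Section VII discusses extensions and limits, and Section VIII concludes.

## II. Related Work

*Methods with storage.* On a cycle, the WPG recursion coincides with DIAG [5]. Variance-reduced and accelerated token methods [6] also keep local state. Ryu [7] and Malitsky and Tam [8] bound the state required by stationary splitting methods that use each resolvent once per iteration. Our schedules are not stationary.

*Methods without storage.* On smooth strongly convex sums, IG reaches distance $O(1/k)$ after $k$ passes [3]. For fixed $n$ and a constant step size, no choice of permutations improves this order in the worst case [9]. Shaw and Whalley [10] obtain a second-order bias from symmetric passes, using an additional momentum vector.

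*Splitting methods.* Compositions with signed steps approximate a flow to any order [11], and for linear flows the overhead has recently been reduced much further [12]. The classical order conditions come from Taylor expansion, so each additional order needs another derivative. They give error $O(h)$ in the step size $h$ for Lipschitz gradients and $O(h^2)$ for Lipschitz Hessians. Both of our theorems pass these limits. We know of no earlier superpolynomial rate for stateless methods on a class of finite smoothness.

*Borrowed ideas.* Our first algorithm simulates an inexact Newton method [13]. It uses uncomputation [14], programs that add a value to a register with unknown contents [15], [16], and limits of programs of fixed length, as in approximate bilinear algorithms [17]. Our second uses extragradient steps [18], Richardson extrapolation, and the polynomial encoding of lattice paths from Fox calculus [19].

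## III. Preliminaries

Let $L$ be a Lipschitz constant of all $\nabla f_j$.

*Definition 1 (Stateless Walk):* The token starts at $0\in\mathbb R^p$. An agent $j$ holding it may forward it to a neighbor or apply one of the maps

$$x\mapsto\lambda x,\qquad x\mapsto x-\alpha\nabla f_j\big(x-\beta\nabla f_j(x)\big),\qquad x\mapsto\mathbf{prox}_{\gamma f_j}(x), \tag{2}$$

where $\lambda,\alpha,\beta\in\mathbb R$ and $0<\gamma\le1/(2L)$. The *schedule* of agents, maps, and scalars may depend on the network, the target accuracy, and the constants in our assumptions. It may not depend on $p$ or otherwise on the functions.

Agents know their place in the schedule, for example from a clock, and retain nothing else between visits.

Fix a closed tour that visits every agent, and number the agents by first visit. A Hamiltonian cycle has $n$ hops, and a depth-first tour has fewer than $2n$. For $\alpha\in\mathbb R$, a *forward pass* applies

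$$\Phi_\alpha:=\Big(I+\frac\alpha n\nabla f_n\Big)\circ\dots\circ\Big(I+\frac\alpha n\nabla f_1\Big).$$

Since $\mathbf{prox}_{\gamma f_j}=(I+\gamma\nabla f_j)^{-1}$, proximal steps along the reversed tour apply $\Phi_\alpha^{-1}$ when $0<\alpha\le1/(2L)$. We call this a *backward pass*. Its Lipschitz constant is at most $(1-\alpha L/n)^{-n}\le2$.

## IV. Two Stateless Walks

### A. The Recomputing Walk

Suppose a routine Add$(v)$ adds a vector $v$ to the token, whatever the token contains. The vector may depend on all the functions, and no agent needs to know it. Rescaling before and after the call adds any multiple of $v$. Such a routine can replace a stored copy of $v$.

Two constructions produce new routines from old ones. For small $\delta$,

$$\delta^{-1}\big[\Phi_{\delta a}(v+\delta x)-(1-c\delta)v\big]\approx x+cv+a\nabla f(v), \tag{3}$$

$$\delta^{-1}\big[\Phi_\eta^{-1}\big(\Phi_\eta(v+\delta x)+\delta w\big)-v\big]\approx x+S^{-1}w, \tag{4}$$

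where $S$ is the Jacobian of $\Phi_\eta$ at $v$.

Construction (3) calls Add$(v)$ twice, so nesting it $d$ times costs about $2^d$ passes. Construction (4) calls Add$(w)$ only *once*, so nesting it in $w$ has linear cost. Moreover, $(I-S^{-1})/\eta$ tends to $H:=\nabla^2f(v)$ as $\eta\to0$. We can therefore afford the inexact Newton step

$$v^+=v-P_d(H)\nabla f(v),\qquad P_d(z):=\frac{1-(1-z/L)^d}{z}. \tag{5}$$

**Algorithm 1: Recomputing walk**

1. Define $v_0=0$. Define $v_1,\dots,v_K$ by an initial run of gradient steps, followed by steps (5). These vectors are never stored.
2. For a gradient step, build Add$(v_{k+1})$ from Add$(v_k)$ by (3).
3. For a step (5), build it from (3), (4), and Horner's rule, as in Lemma 4.
4. Run Add$(v_K)$ on the token $0$.

Each call uses its own sufficiently small $\delta$ and $\eta$. Unrolling the recursion gives a fixed list of passes and rescalings.

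### B. The Balanced Walk

Near $x^*$, a small step by agent $j$ moves the token almost parallel to $\nabla f_j(x^*)$. These $n$ vectors sum to zero, so the motion is described by the lattice $\Gamma:=\mathbb Z^n/\mathbb Z(1,\dots,1)$.

Consider a closed walk in $\Gamma$,

$$s_0=s_\ell=0,\qquad s_{t+1}=s_t+\sigma_te_{j_t},\qquad\sigma_t\in\{1,-1\},$$

where $e_j$ is the $j$th unit vector. A *$j$-line* is a coset of $\mathbb Ze_j$. Its *load* is the sum of $\sigma_t$ over the steps with $j_t=j$ that lie on it.

*Definition 2 (Balanced Walk):* The walk is *balanced with weight $m\ge1$* if, for every $j$, the $j$-line through $0$ has load $m$ and all other $j$-lines have load $0$.

For $n=3$, with bars marking negative steps, the walk

$$1,\ 2,\ 3,\ 3,\ 1,\ 2,\ 1,\ \bar2,\ \bar1,\ 2$$

is balanced with weight $2$. Steps 2 and 8 cancel, as do steps 5 and 9.

Choose a reference point on each line, taking $0$ on the lines through $0$. Write the reference point for step $t$ as $\hat s_t=s_t+\theta_te_{j_t}$. The active agent looks ahead to this point before evaluating its gradient. Evaluations on a line of load zero then nearly cancel.

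**Algorithm 2: One round of the balanced walk, with parameter $h$**

Set $\gamma=h/(mn)$. For $t=0,\dots,\ell-1$, route the token to agent $j_t$, which applies

$$x\leftarrow x-\gamma\sigma_t\nabla f_{j_t}\big(x-\gamma\theta_t\nabla f_{j_t}(x)\big).$$

## V. Convergence Analysis

*Assumption 1:* Each $\nabla f_j$ is $L$-Lipschitz, and $\|\nabla f_j(0)\|\le G$.

*Assumption 2:* The average $f$ is $\mu$-strongly convex.

Put $\kappa=L/\mu$. Then $\|x^*\|\le G/\mu$ and $\|\nabla f_j(x^*)\|\le G_*:=2\kappa G$. The local functions need not be convex. The next assumption is used only for Algorithm 1.

*Assumption 3:* Each $f_j$ is twice differentiable in the open ball of radius $r_0$ about $x^*$, and in this ball

$$\|\nabla^2f_j(x)-\nabla^2f_j(y)\|\le\omega(\|x-y\|),$$

where $\omega$ is nondecreasing and $\omega(r)\to0$ as $r\to0$.

### A. Analysis of the Recomputing Walk

Fix $L,\mu,G,r_0,\omega$. Let $\mathcal F$ be the class of all instances satisfying Assumptions 1–3, with any $n$ and $p$. In this subsection, maps and vectors are families indexed by $\mathcal F$. All bounds and limits are uniform over $\mathcal F$ and over bounded sets of tokens.

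Call a map $\Theta$ *regular* if its Lipschitz constant and $\|\Theta(0)\|$ are bounded over $\mathcal F$. Rescalings, passes, translations by bounded vectors, and compositions of these are regular.

*Definition 3 (Cost):* A regular map $\Theta$ has *cost at most $N$* if the following holds for all $R,\xi>0$. There is one list of rescalings and at most $N$ passes whose composition $W$ satisfies

$$\|W(x)-\Theta(x)\|\le\xi$$

for all instances in $\mathcal F$ and all $\|x\|\le R$. For a bounded vector $v$, we write $\mathrm{cost}(v)$ for the least cost of $x\mapsto x+v$.

*Lemma 1:* Cost is subadditive under composition. A regular limit of maps of cost at most $N$ has cost at most $N$. Moreover, $\mathrm{cost}(0)=0$ and

$$\mathrm{cost}(av+bw)\le\mathrm{cost}(v)+\mathrm{cost}(w)\qquad(a,b\in\mathbb R).$$

*Proof:* Let $\Theta_2$ be $K$-Lipschitz, and let $\|\Theta_1(x)\|\le R'$ for $\|x\|\le R$. Approximate $\Theta_1$ within $\min\{1,\xi/(2K)\}$ on radius $R$, and $\Theta_2$ within $\xi/2$ on radius $R'+1$. The concatenated list approximates $\Theta_2\circ\Theta_1$ within $\xi$.

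For a limit, choose a member within $\xi/2$ of it and approximate that member within $\xi/2$. The last claim follows by composition, since $x+av=a(x/a+v)$ for $a\ne0$. ■

*Lemma 2:* If $\mathrm{cost}(v)\le N$, then $\mathrm{cost}(cv+a\nabla f(v))\le2N+1$ for all $a,c\in\mathbb R$.

*Proof:* The left side of (3) consists of rescalings, one pass, and two translations by multiples of $v$. Its cost is at most $2N+1$. Every gradient in that pass is evaluated at a point $v+O(\delta)$, so

$$\Phi_{\delta a}(v+\delta x)=v+\delta x+\delta a\nabla f(v)+O(\delta^2).$$

The two sides of (3) thus differ by $O(\delta)$. Let $\delta\to0$ and apply Lemma 1. ■

*Lemma 3:* Let $\mathrm{cost}(v)\le N$ and $\|v-x^*\|\le r_0/2$ on $\mathcal F$. For all sufficiently small $\eta>0$, the Jacobian $S=D\Phi_\eta(v)$ exists and $\|S^{-1}\|\le2$. Every bounded vector $w$ satisfies

$$\mathrm{cost}(S^{-1}w)\le\mathrm{cost}(w)+2N+2. \tag{6}$$

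Furthermore, $H_\eta:=(I-S^{-1})/\eta\to H=\nabla^2f(v)$ as $\eta\to0$.

*Proof:* In a pass started at $v$, agent $j$ evaluates at a point $y_j=v+O(\eta)$. For small $\eta$, these points lie within $3r_0/4$ of $x^*$. The chain rule gives

$$S=\Big(I+\frac\eta n\nabla^2f_n(y_n)\Big)\cdots\Big(I+\frac\eta n\nabla^2f_1(y_1)\Big)=I+\eta H+o(\eta).$$

This proves the bound on $S^{-1}$ and the limit of $H_\eta$.

Now fix such an $\eta\le1/(2L)$. Every partial pass is $2$-Lipschitz. Comparing the products factor by factor, we obtain for $y$ near $v$

$$\|D\Phi_\eta(y)-S\|\le2\eta\,\omega(2\|y-v\|).$$

Hence, for bounded $u$,

$$\Phi_\eta(v+\delta u)=\Phi_\eta(v)+\delta Su+o(\delta). \tag{7}$$

Let $z$ be the left side of (4). As a map of $x$, it has cost at most $\mathrm{cost}(w)+2N+2$. Since $\Phi_\eta^{-1}$ is $2$-Lipschitz, $\|z-x\|\le2\|w\|$, so $z$ is bounded. By definition,

$$\Phi_\eta(v+\delta z)=\Phi_\eta(v+\delta x)+\delta w.$$

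Applying (7) to both sides gives $Sz=Sx+w+o(1)$. Thus $z\to x+S^{-1}w$ as $\delta\to0$, and Lemma 1 yields (6). ■

*Lemma 4 (Newton Step):* Let $\mathrm{cost}(v)\le N$ and $\|v-x^*\|\le r\le r_0/2$ on $\mathcal F$. For every integer $d\ge1$, the vector $v^+$ in (5) satisfies

$$\mathrm{cost}(v^+)+1\le4d(N+1), \tag{8}$$

$$\|v^+-x^*\|\le\big(e^{-d/\kappa}+\omega(r)/\mu\big)\,r. \tag{9}$$

*Proof:* Put $b=\nabla f(v)$, so that $\mathrm{cost}(b)\le2N+1$ by Lemma 2. Fix a small $\eta$ and expand

$$P_d\big((1-z)/\eta\big)=\sum_{i=0}^{d-1}c_iz^i.$$

The scalars $c_i$ do not depend on the instance. Define

$$w_{d-1}=c_{d-1}b,\qquad w_i=c_ib+S^{-1}w_{i+1}\quad(i=d-2,\dots,0).$$

Then $w_0=P_d(H_\eta)b$. Lemmas 1 and 3 give

$$\mathrm{cost}(w_0)\le d(2N+1)+(d-1)(2N+2)\le(4d-2)(N+1).$$

This bound does not involve $\eta$, so it also holds for the limit $P_d(H)b$. Adding the cost of $v$ proves (8).

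For (9), Assumption 3 gives $b=H(v-x^*)+\zeta$ with $\|\zeta\|\le\omega(r)r$. Therefore

$$v^+-x^*=(I-H/L)^d(v-x^*)-P_d(H)\zeta.$$

The spectrum of $H$ lies in $[\mu,L]$. Hence $\|(I-H/L)^d\|\le e^{-d/\kappa}$ and $\|P_d(H)\|\le1/\mu$. ■

Close to $x^*$, one step thus reduces the error exponentially in $d$ while multiplying the cost by only $O(d)$.

*Theorem 1:* Under Assumptions 1–3, let $N(\epsilon)$ be the least number of passes in a list of passes and rescalings that, in exact arithmetic, takes the token from $0$ to within $\epsilon$ of $x^*$ on every instance of $\mathcal F$.

(a) As $\epsilon\to0$, we have $N(\epsilon)\le\epsilon^{-o(1)}$.

(b) If $\omega(r)=Mr^\nu$ with $0<\nu\le1$, then

$$\ln N(\epsilon)\le\frac{(\ln\ln(1/\epsilon))^2}{2\ln(1+\nu)}+O\big(\ln\ln(1/\epsilon)\big). \tag{10}$$

The implied terms depend only on $L,\mu,G,r_0,\omega$.

*Proof:* It suffices to find a vector of the stated cost within $\epsilon/2$ of $x^*$. Definition 3, with $x=0$ and $\xi=\epsilon/2$, then supplies the list.

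The step $v\mapsto v-\nabla f(v)/L$ multiplies the distance to $x^*$ by at most $1-1/\kappa$. By Lemma 2, it at most doubles $\mathrm{cost}(v)+1$. Starting from $0$, we can therefore reach any fixed accuracy $r>0$ at a cost independent of $\epsilon$.

(a) Fix $d\ge\kappa\ln4$, and choose $r\le r_0/2$ with $\omega(r)\le\mu e^{-d/\kappa}$. Once accuracy $r$ is reached, each step (5) multiplies the error bound by $2e^{-d/\kappa}\le1/2$. It multiplies $\mathrm{cost}+1$ by at most $4d$. Hence

$$\limsup_{\epsilon\to0}\frac{\ln N(\epsilon)}{\ln(1/\epsilon)}\le\frac{\ln(4d)}{d/\kappa-\ln2}.$$

The right side tends to zero as $d\to\infty$.

(b) Let $c=(\mu/(2M))^{1/\nu}$, increasing $M$ if necessary so that $c\le r_0/2$. Set

$$a_k=(1+\nu)^k,\qquad\rho_k=ce^{-a_k},\qquad d_k=\lceil\kappa(\nu a_k+\ln2)\rceil\le3\kappa a_k.$$

Both $\omega(\rho_k)/\mu$ and $e^{-d_k/\kappa}$ are at most $\frac12e^{-\nu a_k}$. By (9), a step with $d=d_k$ improves accuracy $\rho_k$ to $\rho_{k+1}$.

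After reaching $\rho_0$ by gradient steps, we need $K=\ln\ln(1/\epsilon)/\ln(1+\nu)+O(1)$ such steps. By (8), the logarithm of the final cost is at most

$$O(1)+\sum_{k<K}\ln(12\kappa a_k)=\tfrac12K^2\ln(1+\nu)+O(K).$$

This is (10). ■

### B. Analysis of the Balanced Walk

*Lemma 5:* A balanced walk exists for every $n\ge2$.

*Proof:* Encode a finitely supported integer flow on $\mathbb Z^n$ by Laurent polynomials $J_1,\dots,J_n$ in $u_1,\dots,u_n$. The coefficient of $u^s$ in $J_j$ is the flow from $s$ to $s+e_j$. The boundary of the flow is $\sum_j(u_j-1)J_j$. The loads of the $j$-lines are the coefficients of $J_j|_{u_j=1}$.

Put $\pi_j=u_1\cdots u_{j-1}$, with $\pi_1=1$. The staircase path from $0$ to $(k,\dots,k)$ has

$$J_j^{(k)}=\pi_j^k(1+u_j+\dots+u_j^{k-1}).$$

Its boundary is $\pi_{n+1}^k-1$, and its $j$th load polynomial is $k\pi_j^k$. With $m=n!$, form the integer flow

$$J=\sum_{k=1}^n(-1)^{k-1}\binom nk\frac mk\,J^{(k)}.$$

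Its $j$th load polynomial is $m-m(1-\pi_j)^n$.

We now remove the second term. We have $1-\pi_j=\sum_{i<j}\pi_i(1-u_i)$, a sum of fewer than $n$ terms. Every product in the expansion of its $n$th power repeats an index. Consequently,

$$(1-\pi_j)^n=\sum_{i<j}(1-u_i)^2Q_{ij},\qquad Q_{ij}\in\mathbb Z[u_1,\dots,u_{j-1}].$$

For each $i<j$, add the flow whose only nonzero components are

$$F_j=m(1-u_i)^2Q_{ij},\qquad F_i=-m(1-u_i)(1-u_j)Q_{ij}.$$

This flow has zero boundary. It puts no load on $i$-lines, and it adds $m(1-u_i)^2Q_{ij}$ to the $j$th load polynomial. After all these additions, every load polynomial equals the constant $m$.

Project the flow to $\Gamma$, where $\pi_{n+1}=1$. Its boundary vanishes there, so it is a finite sum of closed walks. Join each to $0$ by a path traversed once in each direction, which adds no load. Their concatenation is balanced with weight $m$. ■

*Lemma 6:* Under Assumptions 1 and 2, let $W_h$ be one round of Algorithm 2. There is a constant $C\ge1$, depending only on the balanced walk, such that for $0<h\le1/L$,

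$$\|W_h(x)-x+h\nabla f(x)\|\le Ch^2L^2\big(\|x-x^*\|+hG_*\big). \tag{11}$$

*Proof:* Here implied constants depend only on the walk. Put $r=\|x-x^*\|+hG_*$ and $g_j=\nabla f_j(x^*)$. Since $\sum_jg_j=0$, there is an additive map $g:\Gamma\to\mathbb R^p$ with $g(e_j)=g_j$.

Let $y_t$ be the token before step $t$, and let $q_t$ be its look-ahead point. We have $\|\nabla f_j(y)\|\le G_*+L\|y-x^*\|$ and $hL\le1$. By induction on $t$, all $y_t$ and $q_t$ lie within $O(r)$ of $x^*$.

Every gradient evaluated by agent $j$ is therefore $g_j+O(Lr)$. Summing the steps gives

$$y_t=x-\gamma g(s_t)+O(hLr),\qquad q_t=x-\gamma g(\hat s_t)+O(hLr).$$

Using the Lipschitz property once more,

$$W_h(x)=x-\gamma\sum_t\sigma_t\nabla f_{j_t}\big(x-\gamma g(\hat s_t)\big)+O(h^2L^2r).$$

Steps on the same $j$-line contribute the same gradient to this sum. Lines of load zero drop out, and the lines through $0$ leave $\gamma m\sum_j\nabla f_j(x)=h\nabla f(x)$. ■

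*Theorem 2:* Under Assumptions 1 and 2, run round $k=0,1,\dots$ of Algorithm 2 with

$$h_k=\frac6{\mu(k+k_0)},\qquad k_0=\lceil12C\kappa^2\rceil.$$

After $k$ rounds, that is, $k\ell$ activations, the token $x^k$ satisfies

$$\|x^k-x^*\|\le\frac{C'\kappa^4G}{\mu(k+k_0)^2},$$

where $C'$ and $\ell$ depend only on the balanced walk chosen for $n$.

*Proof:* Put $D_k=\|x^k-x^*\|$ and $a=k+k_0$. A gradient step of size $h\le1/L$ contracts by $1-\mu h$. Since $h_k\le\mu/(2CL^2)$, (11) gives

$$D_{k+1}\le\Big(1-\frac{\mu h_k}2\Big)D_k+CL^2G_*h_k^3\le\Big(1-\frac3a\Big)D_k+\frac B{a^3},$$

where $B=\max\{432C\kappa^3,k_0^2\}\,G/\mu$.

We have $D_0\le B/k_0^2$. If $D_k\le B/a^2$, then

$$D_{k+1}\le B(a-2)/a^3\le B/(a+1)^2.$$

The claim follows by induction. ■

## VI. Energy Consumption Analysis

Following [1], we charge constant energy for each hop and each gradient. We charge the same for a proximal evaluation. A pass then costs $O(n)$ on every connected graph. An activation in Algorithm 2 costs two gradients and fewer than $n$ hops.

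Table I treats the constants in the assumptions as fixed. Every listed method sends one vector per hop.

**Table I. Energy sufficient for $\|x-x^*\|\le\epsilon$**

| Method | Stored vectors | Regularity | Energy |
|---|---|---|---|
| WPG [1], each $f_j$ strongly convex | $n$ | Lipschitz gradients | $O(n\ln(1/\epsilon))$ |
| IG [3] | 0 | Bounded Hessians | $O(n/\epsilon)$ |
| Algorithm 2 | 0 | Lipschitz gradients | $O(C_n\epsilon^{-1/2})$ |
| Algorithm 1 | 0 | Assumption 3 | $n\,\epsilon^{-o(1)}$ |
| Algorithm 1 | 0 | Hessians Lipschitz near $x^*$ | $n\,(\ln\frac1\epsilon)^{\frac12\log_2\ln\frac1\epsilon+O(1)}$ |

*Remark 1:* These bounds are asymptotic in $\epsilon$. The constant $C_n$ supplied by Lemma 5 grows very quickly with $n$, and our bound on the initial phase of Algorithm 1 is exponential in $\kappa$. Algorithm 1 also superposes vectors at widely separated scales. It respects the model of one real vector per message, but we claim no saving in bits or robustness to rounding.

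## VII. Discussion

### A. Well-Conditioned Problems

Lemmas 1 and 2 do not use Assumption 3. Under Assumptions 1 and 2 alone, the $k$th iterate of gradient descent therefore has cost at most $2^k-1$. With step size $2/(L+\mu)$, its error is at most $(\frac{\kappa-1}{\kappa+1})^kG/\mu$.

For $\kappa>1$, a stateless walk thus reaches accuracy $\epsilon$ in $O(\epsilon^{-1/q})$ passes, where $q=\log_2\frac{\kappa+1}{\kappa-1}$. This improves the exponent of Theorem 2 when $\kappa<5/3$. At $\kappa=1$, a single pass gives any prescribed accuracy, which is a stateless counterpart of the one-pass property in [1, Prop. 1].

### B. Periodic Schedules

WPG converges with constant parameters. The following observation, in the spirit of [7], shows that this feature does require storage.

*Proposition 1:* Let $n\ge3$ and $\mu<L$. For every periodic stateless walk, there are one-dimensional quadratics satisfying Assumptions 1 and 2 for which the token, sampled at the ends of periods, does not converge to $x^*$.

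*Proof:* Take $f_j(x)=a_jx^2/2-b_jx$ with $\mu<a_j<L$ and $|b_j|<G$. One period acts as

$$x\mapsto Ax+\sum_jB_jb_j,\qquad A=\prod_jA_j(a_j),$$

where $A_j$ and $B_j$ are rational in $a$ and have no pole at $a=0$.

Suppose the token always converges. Then $x^*=\sum_jb_j/\sum_ja_j$ is always a fixed point, so $(\sum_ia_i)B_j=1-A$ identically. In particular, $A=1$ near the origin on the hyperplane $\sum_ia_i=0$.

Differentiating along this hyperplane gives $(A_i'/A_i)(a_i)=(A_j'/A_j)(a_j)$. Since $n\ge3$, the variables $a_i$ and $a_j$ vary independently, so these logarithmic derivatives are constant. A rational function with constant logarithmic derivative is constant. Thus $A\equiv1$ and $B_j\equiv0$, and the token ends every period at $0$. This is a contradiction whenever $x^*\ne0$. ■

## VIII. Conclusion

For strongly convex consensus problems with Lipschitz gradients, removing the local variables of WPG costs less than the behavior of IG suggests. Error $O(T^{-2})$ is attainable for every fixed number of agents. With a known modulus of continuity for the Hessians near the solution, and in exact arithmetic, every polynomial rate can be beaten at energy linear in $n$. It remains open whether Lipschitz gradients alone permit a superpolynomial rate, and whether Lipschitz Hessians permit a linear one.
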